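# A Short Convergence Proof for Differentially Private Federated Averaging in Heterogeneous Settings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wang and Wu gave an $O(1/t)$ error bound for differentially private federated averaging (DP-FedAvg) on smooth, strongly convex problems with non-i.i.d. data. We prove their bounds for full and partial participation, with their step size and constants, by one four-step argument. It needs no recursion for the averaged model, no bound on the distance between local models and no lemma on the sampling error of the aggregate. Convexity alone shows that the mean local loss cannot fall far below the optimal value within a round, and this is enough. The argument also reduces the local-update term from quadratic to linear in the number of local steps. Three conditions used in the original proof are missing from the original statements. We state them, weaken two of them, and show that none can simply be deleted.

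**Keywords:** federated learning; differential privacy; convergence analysis; client sampling

**MSC:** 68W15; 90C25

## 1. Introduction

In federated learning, clients fit a common model while their data stay on their own devices. The standard method, federated averaging (FedAvg) [2], alternates $Q$ local stochastic gradient steps with an average taken by a server. DP-FedAvg adds Gaussian noise before each upload. The analysis is harder than that of stochastic gradient descent (SGD) because, between two averages, the clients descend different functions at different points.

Li, Wang and Wu [1] (Theorems 3 and 4) bound the error of DP-FedAvg under full participation and two sampling schemes. They regard the average of the local models as a perturbed SGD sequence. This requires a long one-step inequality, a bound on the spread of the local models, and two sampling lemmas quoted from [4]. The purpose of this paper is to obtain the same bounds without these ingredients.

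### 1.1. Related Work

Two lines of work bear on our proof.

- **Analyses through the averaged model:** The proof in [1] adapts that of X. Li et al. [4], which builds on Stich [3]. Sharper rates, including a speedup in the number of clients, are proved in [5,6]. These proofs also combine a one-step inequality for the average with a client-drift lemma. The recent nonconvex analysis [7] likewise has separate drift and sampling lemmas.
- **Analyses through the local models:** The closest argument is that of Rahimi and Kalogerias [8,9]. They follow each client's distance to the optimum and pass through aggregation by Jensen's inequality, as we do. They obtain an $O(1/\sqrt T)$ rate for convex losses on a compact set, using a Lipschitz constant and a lemma on the divergence of local parameters. Summed local distances also appear in the analysis of ProxSkip [10]. Comparing each component loss with its value at the start of a cycle goes back to the work of Nedić and Bertsekas [11] on incremental methods.

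Thus our potential function and our use of Jensen's inequality are known. We add two observations. First, the drift lemma can be replaced by a one-sided scalar inequality that follows directly from convexity. Second, applying Jensen's inequality only to the conditional means of the updates preserves the variance reduction that the constants of [1] require. We do not know of an earlier proof of the bounds of [1] or [4] along these lines.

### 1.2. Contributions

- **One short proof:** Theorem 1 treats all participation schemes at once. Its proof uses only the assumptions, the expansion of a square and Jensen's inequality.
- **No loss of strength:** Theorem 2 recovers both bounds of [1] by comparing constants term by term.
- **Explicit hypotheses:** Read literally, the statements in [1] fail in some cases. Our hypotheses are implied by those used in the proof in [1], and we give a counterexample for each omission.

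**Synopsis:** Section 2 describes the algorithm, Section 3 states the results, Section 4 gives the counterexamples and Section 5 concludes. The proofs are in the appendices. Table 1 collects the notation.

**Table 1.** Notations.

| Notation | Definition |
|---|---|
| $N$, $K$ | Numbers of clients and of sampled clients |
| $n_k$, $n$, $p_k$ | Sample size of client $k$, total sample size, and $n_k/n$ |
| $T$, $Q$ | Numbers of iterations in total and per round |
| $b$, $d$ | Mini-batch size and model dimension |
| $L$, $\mu$, $\kappa$ | Smoothness constant, strong convexity constant, and $L/\mu$ |
| $\epsilon$, $\delta$ | Privacy parameters |
| $\sum_k$ | Sum over all $N$ clients |

## 2. Preliminaries

### 2.1. Federated Learning

Client $k$ has a differentiable loss $F_k:\mathbb R^d\to\mathbb R$, and the objective is $F=\sum_kp_kF_k$. Let $w^\star$ minimize $F$, and write $F^\star=F(w^\star)$ and $F_k^\star=\min F_k$. As in [1,4], heterogeneity is measured by
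$$\Gamma=F^\star-\sum_kp_kF_k^\star\ge0.$$
The $p_k$-weighted sums in [1] are often printed with upper limit $K$. We read them as sums over all clients, as in [4], so that the weights add up to one.

### 2.2. Differential Privacy

Client $k$ perturbs its upload with independent noise $\xi_t^k\sim\mathcal N(0,(\sigma_t^k)^2I_d)$. Theorem 1 allows arbitrary deterministic variances. The choice made in [1] (Lemmas 1–3 and Equation (20)) is
$$(\sigma_t^k)^2=\frac{128\,\eta_t^2Q^4b^2\mathcal G^2}{n_k^2\epsilon^2}\,\lambda_k,\qquad \lambda_k=\log\frac{c}{n_k}\ge0,\qquad c=\frac{1.25\,Qb}{\delta},\tag{1}$$
where $\eta_t$ is the step size and $\mathcal G$ is the gradient bound. We take (1) as given and study only convergence.

### 2.3. The DP-FedAvg Algorithm

All clients start at a fixed point $w_0$ and use the step size
$$\eta_t=\frac{2}{\mu(t+\alpha)},\qquad\alpha=\max\{8\kappa,Q\}.\tag{2}$$
Let $g_t^k$ be the mini-batch gradient of client $k$ at its local model $w_t^k$. For $0\le t<T$,
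$$w_{t+1}^k=\begin{cases}w_t^k-\eta_tg_t^k,& Q\nmid t+1\quad\text{(local step)},\\[2pt] \sum_ja_j\big(w_t^j-\eta_t(g_t^j+\xi_t^j)\big),& Q\mid t+1\quad\text{(communication step)}.\end{cases}\tag{3}$$
The aggregation weights $a_j$ are drawn afresh in each round. Unselected clients have weight zero, so we may let every client compute. We write $\bar w_t=\sum_kp_kw_t^k$, which is the server's model when $Q\mid t$.

Recursion (3) is the one analyzed in [1] (Equations (A2), (A3), (A45) and (A46)). Algorithm 1 of [1] also clips the gradient to norm $\mathcal G$ at communication steps. Under Assumption 4 of that paper, $\|g_t^k\|\le\mathcal G$, clipping has no effect.

## 3. Theoretical Analysis for DP-FedAvg

### 3.1. Assumptions

The following are required for all clients $k$, all $v,w\in\mathbb R^d$ and all $0\le t<T$.

**Assumption 1.** $F_k(v)\le F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac L2\|v-w\|^2$.

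**Assumption 2.** $F_k(v)\ge F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac\mu2\|v-w\|^2$, *with $\mu>0$.*

**Assumption 3.** *Given the past, $g_t^1,\dots,g_t^N$ are independent with means $\nabla F_k(w_t^k)$. Moreover, $\mathbb E\|g_t^k-\nabla F_k(w_t^k)\|^2\le\phi_k^2/b$.*

**Assumption 4.** $\mathbb E\|g_t^k\|^2\le\mathcal G^2$.

This mean-square bound, used in [4], is weaker than the pathwise bound in [1]. The difference matters: strong convexity and a pathwise bound confine the iterates to a ball, which is impossible once Gaussian noise has been added.

**Assumption 5.** *The weight vector is independent of the past and of the current mini-batches and noise. For some $\rho\in[0,1]$,*
$$a_k\ge0,\qquad\sum_ka_k=1,\qquad\mathbb Ea_k=p_k,\qquad\operatorname{Var}a_k\le\rho\,p_k.$$

Table 2 lists the three schemes of [1]. In each row, the value of $\rho$ follows from the stated law. The last column defines the constant $H$ of [1].

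**Table 2.** Participation schemes.

| Scheme | Law of $a_k$ | $\rho$ | $H$ |
|---|---|---|---|
| Full participation | $a_k=p_k$ | $0$ | $0$ |
| $K$ draws from $(p_k)$ with replacement | $Ka_k\sim\mathrm{Binomial}(K,p_k)$ | $\frac1K$ | $\frac4KQ^2\mathcal G^2$ |
| $K$ uniform draws without replacement, $p_k=\frac1N$ | $Ka_k\sim\mathrm{Bernoulli}(\frac KN)$ | $\frac{N-K}{NK}$ | $\frac{N-K}{N-1}\frac4KQ^2\mathcal G^2$ |

The condition $p_k=1/N$ in the last row is not printed in [1]. It is assumed for this scheme in [4], whose sampling lemmas [1] invokes.

### 3.2. Noise Analysis

The noise enters the convergence proof only through
$$V=d\sum_k(p_k^2+\rho p_k)\max_t(\sigma_t^k)^2.$$
The corresponding constant in [1] is
$$B=\frac{8dQ^4b^2\mathcal G^2}{nL^2\epsilon^2}\,\Lambda\,\big(2(Q-1)^2+1\big),\qquad\Lambda=\log(n)\log(c^2/n).$$

**Lemma 1.** *For the variances (1), we have $V\le B$ under either of the following conditions:*

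*(a) $\sum_k\lambda_k/n_k\le\Lambda/2$;*

*(b) $3\le n\le c^2/3$ and $N/n+\rho\sum_k1/n_k\le2(Q-1)^2+1$.*

The proof is in Appendix A.

Condition (a) is the inequality used without proof in step (a) of Equation (A40) in [1]. It does not always hold, and (b) is an alternative that is easy to check. Under full participation, (b) reduces to $3\le n\le c^2/3$, while $B$ is positive only for $1<n<c^2$. The sample sizes and the value of $\delta$ in the experiments of [1] satisfy (b) for all $Q$ and $K$.

### 3.3. Convergence Analysis for DP-FedAvg

**Theorem 1.** *Under Assumptions 1–5, the iterates (2)–(3) satisfy, for $0\le t\le T$,*
$$\mathbb E\big[F(\bar w_t)-F^\star\big]\le\frac{2\kappa}{t+\alpha}\Big(\frac C\mu+2L\|w_0-w^\star\|^2\Big),\tag{4}$$
*where*
$$C=\sum_kp_k^2\phi_k^2/b+5(Q-1)\mathcal G^2+2L\Gamma+V+\rho\,\mathcal G^2.$$

The proof is in Appendix B.

**Theorem 2** (Theorems 3 and 4 of [1]). *Let Assumptions 1–4 hold. Consider any scheme in Table 2, with the variances (1) and either condition of Lemma 1. Then, for $0\le t\le T$,*
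$$\mathbb E\big[F(\bar w_t)-F^\star\big]\le\frac{2\kappa}{t+\alpha}\Big(\frac{A+B+H}\mu+2L\|w_0-w^\star\|^2\Big),\tag{5}$$
*where $A=\sum_kp_k^2\phi_k^2/b+8(Q-1)^2\mathcal G^2+6L\Gamma$.*

**Proof.** The first three terms of $C$ are at most the corresponding terms of $A$. Lemma 1 gives $V\le B$, and Table 2 gives $\rho\mathcal G^2\le H$. Apply Theorem 1. □

**Remark 1** (Why the proof is shorter). Expanding $\|\bar w_{t+1}-w^\star\|^2$ pairs a gradient taken at $w_t^k$ with the vector $\bar w_t-w^\star$. Lemmas A1 and A3 of [1] are largely devoted to this mismatch. For the local distances there is no mismatch, and the usual SGD expansion applies. What remains is that the mean local loss may lie below $F^\star$, which Step 1 of Appendix B handles. Lemmas A5 and A6 of [1], and the second convergence argument built on them, are not needed.

**Remark 2** (The impact of $Q$). The local-update term falls from $8(Q-1)^2\mathcal G^2$ to $5(Q-1)\mathcal G^2$, and the sampling term falls by a factor of at least $4Q^2$. For $Q\ge2$ we have $5(Q-1)+\rho\le8(Q-1)^2$, so (5) holds even with $H$ deleted.

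## 4. Counterexamples

We show that (5) fails if any of the three conditions missing from the statements in [1] is dropped. Throughout, $d=b=L=\mu=\mathcal G=\epsilon=1$. All samples have the same loss, so $\phi_k=\Gamma=0$.

### 4.1. The Gradient Bound

Theorems 3 and 4 of [1] do not list Assumption 4, although their proofs use it. Take $N=1$, $F(w)=w^2/2$ and $Q=16$. At $t=0$, inequality (5) reads
$$w_0^2/2\le(A+B)/8+w_0^2/4,$$
which is false for large $w_0$.

Clipping does not replace the assumption at later times either. With $Q=1$, eight clipped steps give $\mathbb E\bar w_8\ge w_0-2$. For large $w_0$ the error is then at least $(w_0-2)^2/2$, whereas the right side of (5) is again $(A+B)/8+w_0^2/4$.

### 4.2. Equal Weights for Sampling without Replacement

For this scheme, [1] gives a selected client the weight $Np_k/K$. Take $N=2$, $K=Q=T=1$, $p=(1/3,2/3)$, $F_k(w)=(w-m)^2/2$ and $w_0=m$. The gradients vanish, and $\bar w_1$ equals $2m/3$ or $4m/3$ plus centered noise. The error is at least $m^2/18$, while the right side of (5) does not depend on $m$.

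### 4.3. The Noise Constant

Take $Q=T=1$, $n_k=1$, $F_k(w)=w^2/2$ and $w_0=0$, so that $A=0$. Under full participation with $n>c^2$, the right side of (5) is negative.

Under sampling, even $B>0$ is not enough. Let $K=1$ and $\delta=1.25/n$, so that $c=n$. The error at $t=1$ is $\eta_0^2(\sigma_0^k)^2/2=(\log n)/4$. The right side of (5) is $\frac29\big(4+8(\log n)^2/n\big)$, which stays bounded as $n\to\infty$. Theorem 1 remains valid in both cases.

## 5. Conclusions and Future Works

The convergence bounds of [1] follow from the ordinary SGD recursion for the local models and a lower bound on their mean loss. The argument covers all three participation schemes and gives smaller constants. Like the original bounds, it does not show the linear speedup of [5,6], and it does not cover clipping that actually alters the gradients. It would be useful to know whether either can be treated as briefly.

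## Appendix A. Proof of Lemma 1

Insert $\eta_t\le1/(4L)$ and $p_k=n_k/n$ into (1) and the definition of $V$:
$$V\le\frac{8dQ^4b^2\mathcal G^2}{nL^2\epsilon^2}\,S,\qquad S=\sum_k\Big(\frac1n+\frac\rho{n_k}\Big)\lambda_k.$$
Under (a), $S\le2\sum_k\lambda_k/n_k\le\Lambda$. Under (b), both $x=\log n$ and $y=\log(c^2/n)$ exceed $1$, so $\lambda_k\le\log c=(x+y)/2\le xy=\Lambda$. In either case $S\le(2(Q-1)^2+1)\Lambda$. □

## Appendix B. Proof of Theorem 1

Write $h_t^k=\nabla F_k(w_t^k)$ and $e_t^k=g_t^k-h_t^k$. By Assumptions 3 and 4,
$$\mathbb E\|h_t^k\|^2+\mathbb E\|e_t^k\|^2=\mathbb E\|g_t^k\|^2\le\mathcal G^2.$$
We follow two quantities, both finite because the iterates are square-integrable:
$$D_t=\sum_kp_k\mathbb E\|w_t^k-w^\star\|^2,\qquad\Phi_t=\sum_kp_k\mathbb EF_k(w_t^k)-F^\star.$$

**Step 1: the mean local loss.** At the start $s$ of a round all clients hold the same model, so $\Phi_s\ge0$. At a local step $j$, convexity gives
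$$F_k(w_{j+1}^k)\ge F_k(w_j^k)-\eta_j\langle h_j^k,g_j^k\rangle.$$
Since $\mathbb E\langle h_j^k,g_j^k\rangle=\mathbb E\|h_j^k\|^2\le\mathcal G^2$, we get $\Phi_{j+1}\ge\Phi_j-\eta_j\mathcal G^2$. Time $t$ is reached from $s=Q\lfloor t/Q\rfloor$ by at most $Q-1$ local steps, and each has $\eta_j\le2\eta_t$ because $\alpha\ge Q$. Hence
$$\Phi_t\ge-2(Q-1)\eta_t\mathcal G^2.\tag{A1}$$

**Step 2: a noiseless gradient step.** Put $y_t^k=w_t^k-\eta_th_t^k-w^\star$ and $Y_t=\sum_kp_k\mathbb E\|y_t^k\|^2$. Expanding the square and using Assumption 2 with $v=w^\star$,
$$\|y_t^k\|^2\le(1-\mu\eta_t)\|w_t^k-w^\star\|^2-2\eta_t\big(F_k(w_t^k)-F_k(w^\star)\big)+\eta_t^2\|h_t^k\|^2.$$
Assumption 1 with $v=w_t^k-h_t^k/L$ gives $\|h_t^k\|^2\le2L\big(F_k(w_t^k)-F_k^\star\big)$. Average over $k$ and take expectations. Then (A1) and $0\le1-L\eta_t\le1$ give
$$\begin{aligned}Y_t&\le(1-\mu\eta_t)D_t-2\eta_t(1-L\eta_t)\Phi_t+2L\eta_t^2\Gamma\\&\le(1-\mu\eta_t)D_t+\eta_t^2\big(4(Q-1)\mathcal G^2+2L\Gamma\big).\end{aligned}\tag{A2}$$

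**Step 3: noise and aggregation.** At a local step, $w_{t+1}^k-w^\star=y_t^k-\eta_te_t^k$, and $e_t^k$ is centered given the past. Such steps occur only if $Q\ge2$, so
$$D_{t+1}\le Y_t+\eta_t^2\mathcal G^2\le Y_t+\eta_t^2(Q-1)\mathcal G^2.$$

At a communication step, every client receives the model
$$w^\star+\sum_ka_ky_t^k-\eta_t\sum_ka_k(e_t^k+\xi_t^k).$$
Given the past and the weights, the $2N$ vectors $e_t^k,\xi_t^k$ are independent and centered. Therefore
$$\begin{aligned}D_{t+1}&=\mathbb E\Big\|\sum_ka_ky_t^k\Big\|^2+\eta_t^2\sum_k\mathbb E[a_k^2]\Big(\mathbb E\|e_t^k\|^2+d(\sigma_t^k)^2\Big)\\&\le Y_t+\eta_t^2\Big(\sum_kp_k^2\phi_k^2/b+\rho\,\mathcal G^2+V\Big).\end{aligned}$$
For the first term we used $\|\sum_ka_ky_t^k\|^2\le\sum_ka_k\|y_t^k\|^2$, the independence of the weights and $\mathbb Ea_k=p_k$. For the second we used $\mathbb Ea_k^2\le p_k^2+\rho p_k$ and $\mathbb E\|e_t^k\|^2\le\min\{\phi_k^2/b,\mathcal G^2\}$.

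By (A2), both kinds of step satisfy
$$D_{t+1}\le(1-\mu\eta_t)D_t+\eta_t^2C.\tag{A3}$$

**Step 4: induction.** This last step is standard; compare [4,12]. Let $\nu=4C/\mu^2+8\kappa D_0$. We claim that $D_t\le\nu/(t+\alpha)$.

For $t=0$ this is clear if $\alpha=8\kappa$. Otherwise $\alpha=Q>8$. Strong convexity then gives $\mu\|w_0-w^\star\|\le\|\nabla F(w_0)\|\le\mathcal G$, so $\alpha D_0\le Q\mathcal G^2/\mu^2\le C/\mu^2\le\nu$.

If the claim holds at $t$, put $u=t+\alpha\ge8$. By (A3),
$$D_{t+1}\le\Big(1-\frac2u\Big)\frac\nu u+\frac\nu{u^2}=\frac{u-1}{u^2}\,\nu\le\frac\nu{u+1}.$$

Finally, Assumption 1, $\nabla F(w^\star)=0$ and Jensen's inequality give
$$\mathbb E\big[F(\bar w_t)-F^\star\big]\le\frac L2\,\mathbb E\|\bar w_t-w^\star\|^2\le\frac L2D_t\le\frac{L\nu}{2(t+\alpha)},$$
which is (4). □
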